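\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informalone}{Theorem 1 (Informal version)}
\newtheorem*{informaltwo}{Theorem 2 (Informal version)}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Br}{\mathrm{Br}}

\title{Univocal canonical forms for privacy-preserving\\ tensor networks with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameters of a trained tensor network can reveal more about the training data than the function they represent. For open matrix product states, this excess is removed by a canonical form that is univocal, global and holomorphic. We determine which tensor networks admit such a form. Consider any architecture, on any graph, whose generic parameters are fixed by the model up to an essentially unique gauge transformation. We prove that the form exists if and only if the bond dimensions along every cycle have greatest common divisor one. For the standard families of networks we construct it explicitly by linear algebra. When the condition fails, not even a continuous form exists. We then allow algebraic canonical forms with several values, and show that the least possible number of values lies between $\sqrt\kappa$ and $\kappa$, for an explicit integer $\kappa$ determined by the graph and its bond dimensions. Both bounds are attained. For example, injective projected entangled pair states on an open grid admit a univocal rational form when the horizontal and vertical bond dimensions are $D$ and $D+1$, but need exponentially many values when both equal $D\geq2$.
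\end{abstract}

\section{Introduction}

Whoever publishes a trained model publishes two things: a function, and a particular list of numbers that describes it. Users need only the function. The list is selected by the training process and can retain traces of the data. Can it be replaced by a list that depends on the function alone, and does so in a regular way?

Pozas-Kerstjens et al.~\cite{source} answered this question for matrix product states (MPS) with open boundaries. Their Theorem~2 builds on skeleton decompositions~\cite{cross} to give a canonical form that is \emph{univocal} (no gauge freedom remains), \emph{global} (only a proper subvariety of parameters is excluded) and \emph{holomorphic}. Any attack on the canonical parameters then becomes an attack on the black box with the same output and the same regularity. They left open the task of finding further architectures with these properties, and pointed to other tensor networks as candidates.

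Later applications to privacy have used open MPS~\cite{tensorization,clinical}, and skeleton decompositions are available for trees~\cite{ht}. For networks with loops, it is known when two sets of normal tensors give the same model~\cite{molnar}. There are also numerical gauge-fixing schemes~\cite{evenbly} and descriptions of the quotient by the gauge group~\cite{dimension,ringgeometry,paez}. The closest result is the minimal canonical form of Acuaviva et al.~\cite{minimal}, which applies to projected entangled pair states (PEPS) in any dimension. It is unique up to a unitary gauge transformation, and its authors note that sampling this continuous freedom extends the privacy technique of Ref.~\cite{source} to PEPS. These works do not decide whether a network with loops can have a univocal, global, holomorphic canonical form.

We decide this for every \emph{identifiable} architecture, meaning one whose generic parameters are determined by the model up to an essentially unique gauge transformation.

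\begin{informalone}
An identifiable architecture has a univocal, global, holomorphic canonical form if and only if the bond dimensions along each cycle of its graph have greatest common divisor one. Otherwise it has no univocal, global, continuous one.
\end{informalone}

\begin{informaltwo}
Every identifiable architecture has an algebraic canonical form with finitely many values. The least number of values lies between $\sqrt\kappa$ and $\kappa$, where $\kappa$ is the greatest common divisor, over spanning trees, of the product of the bond dimensions outside the tree.
\end{informaltwo}

The theorem of Ref.~\cite{source} is the case of a path. Theorem~\ref{thm:one} extends its guarantee to rings and lattices with suitable bond dimensions, and shows that no other identifiable network has it. For the remaining networks, Theorem~\ref{thm:two} reduces the residual freedom to a finite set and determines the logarithm of its least size within a factor of two.

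Several ideas in the proofs come from elsewhere. A ring is a representation of a cyclic quiver, and for a single ring the algebraic part of our criterion is essentially the known relation between coprime dimension vectors and universal families~\cite{king,rs}. Euclid-type reductions were used for quivers by Schofield~\cite{schofield}. Topological obstructions to canonical forms are classical in systems theory~\cite{hazewinkel}. Ours uses 't~Hooft's twisted torus~\cite{thooft}, and is akin to the use of non-toral abelian subgroups in Ref.~\cite{ry}. Theorem~\ref{thm:two} uses the description of torsors by central simple algebras, as in Ref.~\cite{cr}, and Grothendieck's torsion-index method~\cite{totaro}. Related splitting problems for algebras are studied in Refs.~\cite{karpenko,krashen}. Our contribution is the criterion for arbitrary graphs, down to continuous maps, together with the explicit construction and the bounds in terms of cycles.

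Section~\ref{sec:setup} introduces the architectures. Section~\ref{sec:construction} states Theorem~\ref{thm:one} and constructs the canonical form, and Section~\ref{sec:obstruction} proves the obstruction. Section~\ref{sec:multi} proves Theorem~\ref{thm:two}. Section~\ref{sec:examples} applies both results to rings and lattices, and Section~\ref{sec:discussion} discusses their scope.

\section{Tensor networks on graphs as machine learning architectures}
\label{sec:setup}

\subsection{Parameters and gauge symmetry}

An architecture consists of a connected simple graph $\Gamma=(V,E)$ with at least one edge, bond dimensions $D_e$ and physical dimensions $d_v$. Orient the edges arbitrarily and put $U_e=\CC^{D_e}$. Let $U_{e,v}$ be $U_e$ if $v$ is the head of $e$, and $U_e^*$ if $v$ is its tail. A white box is a collection $A=(A_v)_{v\in V}$ with
\[
A_v\in\CC^{d_v}\otimes R_v,\qquad R_v=\bigotimes_{e\ni v}U_{e,v}.
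\]
White boxes form a vector space $\cP\cong\CC^n$. Contracting all the bonds gives the black box $\pi(A)\in\bigotimes_v\CC^{d_v}$. Predictions are made by pairing $\pi(A)$ with a product feature map. We count an output leg as a physical leg.

The gauge group $G=\prod_e\GL(U_e)$ acts linearly on $\cP$ and preserves $\pi$. Let $Z\subset G$ consist of the tuples of scalars $(z_e)$ such that, at each vertex, the product over incoming edges equals the product over outgoing edges. It acts trivially, and we put $H=G/Z$. For any spanning tree $T$, the coordinates $z_e$ with $e\notin T$ parametrize $Z$ freely, and the others are determined by
\begin{equation}
z_t\prod_{e\notin T}z_e^{\sigma_{te}}=1\qquad(t\in T).
\label{eq:flow}
\end{equation}
Here $\sigma_{te}=\pm1$ if $t$ lies on the cycle that $e$ closes in $T$, and $\sigma_{te}=0$ otherwise.

The architecture is \emph{identifiable} if, for every $A$ in some nonempty Zariski-open subset of $\cP$ and every $A'\in\cP$ with $\pi(A')=\pi(A)$, exactly one $h\in H$ satisfies $A'=hA$.

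The explicit algorithm uses one more property. Fix the values of all physical indices, cut the bond $e$ and contract the rest. The result is a matrix in $\End(U_e)$, called an \emph{environment} of $e$, on which $g\in G$ acts by conjugation with $g_e$. We say that \emph{environments span} if, for generic $A$, the environments of each edge $e$ span $\End(U_e)$.

Both properties hold in the usual cases. The following is deduced in Appendix~\ref{app} from the fundamental theorem of Ref.~\cite{molnar}.

\begin{proposition}
\label{prop:examples}
Let $D\geq1$ and $\ell=\lceil\log_2(2D)\rceil$. The following architectures are identifiable, and their environments span:
\begin{enumerate}
\item trees with $D_e\leq d_v\prod_{f\ni v,\,f\neq e}D_f$ whenever $e\ni v$;
\item arbitrary graphs with $d_v\geq\prod_{e\ni v}D_e$ for all $v$ (injective PEPS);
\item rings of at least $6\ell$ sites, with $d_v\geq2$ and $D\leq D_e\leq2D$;
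\item periodic square lattices with both sides at least $12\ell$, with either $d_v\geq4$ and $D\leq D_e\leq2D$, or $d_v\geq2$ and $D_e=D$.
\end{enumerate}
\end{proposition}

\subsection{Canonical forms}

A \emph{canonical form} is a map $c:\cW\to\cP$, with $\cW\subset\cP$ open, such that $\pi\circ c=\pi$. It is \emph{univocal} if $\pi(A)=\pi(A')$ implies $c(A)=c(A')$. It is \emph{global} if $\cW\supset\{f\neq0\}$ for some entire function $f\not\equiv0$ on $\cP$. This allows the exclusion of any proper closed complex submanifold or algebraic subvariety, as in Ref.~\cite{source}.

A univocal form factors as $c=\alpha\circ\pi$. Composing an attack on the published parameters with $\alpha$ gives an attack on the black box with the same output~\cite[Observation~1]{source}. If $\alpha$ is holomorphic, the regularity of the attack is also preserved.

We will use the following standard fact, whose version for MPS is in Ref.~\cite{geometry}.

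\begin{lemma}
\label{lem:bundle}
For an identifiable architecture, the Zariski closure of $\pi(\cP)$ has a smooth, nonempty Zariski-open subset $\cB_0$ such that $\cW_0=\pi^{-1}(\cB_0)\to\cB_0$ is an $H$-torsor. That is, this map is smooth and surjective, and
\begin{equation}
H\times\cW_0\to\cW_0\times_{\cB_0}\cW_0,\qquad(h,A)\mapsto(hA,A)
\label{eq:torsor}
\end{equation}
is an isomorphism.
\end{lemma}

\begin{proof}
The open set in the definition of identifiability can be taken $G$-invariant, and is then a union of fibres of $\pi$. By Chevalley's theorem and generic smoothness, its image contains a smooth Zariski-open set $\cB_0\neq\emptyset$ over which $\pi$ is smooth. Then \eqref{eq:torsor} is a bijective morphism of smooth complex varieties, hence an isomorphism.
\end{proof}

\subsection{An invariant of the bond dimensions}

Both theorems are expressed through the integer
\[
\kappa=\gcd_{T}\ \prod_{e\notin T}D_e,
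\]
where $T$ runs over spanning trees. The cycle rank of a graph is its number of edges outside a spanning forest. Let $\beta=|E|-|V|+1$ be the cycle rank of $\Gamma$, and $\beta_q$ that of the subgraph formed by the edges with $q\mid D_e$. Write $\nu_p(m)$ for the exponent of a prime $p$ in $m$.

Let $T_p$ be a spanning tree maximizing $\sum_{t\in T}\nu_p(D_t)$. Exchanging $t$ for $e$ shows that, for this tree,
\begin{equation}
\sigma_{te}\neq0\quad\Longrightarrow\quad\nu_p(D_e)\leq\nu_p(D_t).
\label{eq:maxtree}
\end{equation}
Every spanning tree omits at least $\beta_{p^i}$ edges with $p^i\mid D_e$. By \eqref{eq:maxtree}, $T_p$ omits exactly that many, for each $i$. Therefore
\begin{equation}
\nu_p(\kappa)=\sum_{e\notin T_p}\nu_p(D_e)=\sum_{i\geq1}\beta_{p^i}.
\label{eq:kappa}
\end{equation}
In particular, $\kappa=1$ exactly when no prime divides all the bond dimensions on a cycle.

\section{Univocal canonical form in networks with coprime cycles}
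\label{sec:construction}

\begin{theorem}
\label{thm:one}
For an identifiable architecture, the following are equivalent:
\begin{enumerate}
\item[(a)] the bond dimensions along every cycle of $\Gamma$ have greatest common divisor one;
\item[(b)] there is a univocal, global, holomorphic canonical form;
\item[(c)] there is a univocal, global, continuous canonical form.
\end{enumerate}
When they hold, one can take $c=\alpha\circ\pi$, with $\alpha$ rational and holomorphic on a nonempty Zariski-open set $\cB\subset\cB_0$. If moreover environments span, $c$ can be chosen with rational coefficients and computed from $A$ and $\sum_eD_e^2$ of its environments in $n^{O(1)}$ arithmetic operations.
\end{theorem}

Clearly (b) implies (c), and Section~\ref{sec:obstruction} shows that (c) implies (a). In this section we assume (a) and construct the form when environments span. Existence without that assumption is the case $\kappa=1$ of Theorem~\ref{thm:two}(i), whose proof is independent of this section.

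The aim is to single out a line in each bond space in a way that commutes with gauge transformations. Environments then turn that line into a basis. We reach the line by shrinking a subspace, running Euclid's algorithm on its dimension and those of the neighbouring subspaces.

Fix a reference point $A^0$ with rational entries at which the environments of every edge span. It is chosen once, independently of any training data. Note that $A^0_v\neq0$ for all $v$. A \emph{covariant} with values in a representation $R$ of $G$ is a rational map $\phi:\cP\dashrightarrow R$, regular at $A^0$, with $\phi(gA)=g\phi(A)$. We call $R$ \emph{framed} once we have covariants whose values at $A^0$ form a basis of $R$. Constant linear combinations then give a covariant with any prescribed value at $A^0$.

Each $\End(U_e)$ is framed by $D_e^2$ environments. Sums, tensor products and duals of framed representations are framed, the last by taking dual bases. In particular $\End(R_v)$ is framed. So is $R_v$: fix the physical index of $A_v$ to get a covariant vector that is nonzero at $A^0$, and apply to it covariant operators with suitable values at $A^0$.

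A \emph{covariant projector} is an idempotent covariant with values in some $\End(R)$. Its rank equals its trace, and so is constant.

\begin{lemma}
\label{lem:euclid}
Let $\End(R)$ be framed, and let $\Pi,\Pi'$ be covariant projectors on $R$ of ranks $a\geq b\geq1$. There is a covariant projector $\Pi''$ of rank $b$ with $\Pi\Pi''=\Pi''\Pi=\Pi''$. There is also a covariant projector of rank $\gcd(a,b)$.
\end{lemma}

\begin{proof}
Projectors of equal rank are conjugate. We can thus choose a covariant $S$, invertible at $A^0$, such that at $A^0$ the projector $S\Pi'S^{-1}$ is unchanged by multiplication with $\Pi$ on either side. The covariant
\[
M=\Pi S\Pi'S^{-1}\Pi
\]
has rank at most $b$, and $M(A^0)$ is a projector of rank $b$. Let $C$ consist of $b$ columns of $M$ that are independent at $A^0$, and $L$ of $b$ such rows. The image and kernel of $M(A^0)$ meet trivially, so $LC$ is invertible at $A^0$. Put
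\[
\Pi''=C(LC)^{-1}L.
\]
Wherever this formula is defined, it gives the projector onto the image of $M$ along its kernel. Hence $\Pi''$ is covariant. The required identities follow from $\operatorname{im}M\subset\operatorname{im}\Pi$ and $\ker\Pi\subset\ker M$.

Now $\Pi-\Pi''$ is a covariant projector of rank $a-b$. At most $a$ such subtractions produce rank $\gcd(a,b)$.
\end{proof}

\begin{proof}[Construction of the canonical form]
We keep on each $U_e$ a covariant projector $\Pi_e$ whose rank $r_e$ divides $D_e$, starting from the identity. It acts on $U_e^*$ by transposition.

\emph{Step 1: reducing a rank.} For $e\ni v$, put
\[
U'=\bigotimes_{f\ni v,\,f\neq e}U_{f,v}^*,\qquad R=U_{e,v}\oplus U',
\]
where an empty product is $\CC$. The representation
\[
\End(R)\cong\End(U_{e,v})\oplus\End(U')\oplus R_v\oplus R_v^*
\]
is framed. Apply Lemma~\ref{lem:euclid} to $\Pi_e\oplus0$ and $0\oplus\bigotimes_f\Pi_f$ to get a projector of rank
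\begin{equation}
r_e'=\gcd\Big(r_e,\prod_{f\ni v,\,f\neq e}r_f\Big).
\label{eq:update}
\end{equation}
One more application, with $\Pi=I\oplus0$, gives a projector of this rank on $U_{e,v}$. We take it as the new $\Pi_e$.

\emph{Step 2: reaching rank one.} Suppose that a prime $p$ divides some $r_e$. By (a), the edges with $p\mid r_e$ form a forest. Choose a leaf $v$ of this forest and its edge $e$. The product in \eqref{eq:update} is prime to $p$, so $r_e'$ is a proper divisor of $r_e$. After at most $\sum_e\log_2D_e$ updates, all ranks equal one.

\emph{Step 3: fixing bases.} Let $u_e$ be a column of $\Pi_e$ that is nonzero at $A^0$. It spans the image of $\Pi_e$, so $u_e(gA)=\lambda_eg_eu_e(A)$ for generic $(g,A)$, with a nonzero scalar $\lambda_e=\lambda_e(g,A)$. Choose covariants $S_{e,1},\dots,S_{e,D_e}$ in $\End(U_e)$ such that the matrix
\[
F_e=\big[\,S_{e,1}u_e\ \big|\ \cdots\ \big|\ S_{e,D_e}u_e\,\big]
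\]
is the identity at $A^0$. Then $F_e(gA)=\lambda_eg_eF_e(A)$. Regard $F=(F_e)$ as an element of $G$, and set $\widetilde A=F(A)^{-1}A$. Replacing $A$ by $gA$ changes $\widetilde A$ by a scalar gauge transformation. This multiplies the tensors $\widetilde A_v$ by numbers whose product is one.

\emph{Step 4: fixing scalars.} Choose a root $o\in V$. For $v\neq o$, let $\tau_v$ be the entry of $\widetilde A_v$ in a fixed position where $A_v^0$ is nonzero. Define
\begin{equation}
c(A)_v=\widetilde A_v/\tau_v\quad(v\neq o),\qquad c(A)_o=\widetilde A_o\prod_{v\neq o}\tau_v.
\label{eq:form}
\end{equation}
This rational map is regular at $A^0$, is $G$-invariant, and satisfies $\pi\circ c=\pi$. By identifiability it is constant on general fibres of $\pi$. In characteristic zero this implies $c=\alpha\circ\pi$ with $\alpha$ rational. Let $\cB\subset\cB_0$ be a nonempty Zariski-open set where $\alpha$ is regular. Then $c$ is univocal, global and holomorphic on $\cW=\pi^{-1}(\cB)$.

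All values prescribed at $A^0$ can be chosen rational. Once the environments are known, the construction uses polynomially many sums, products and inversions of matrices of size at most $2n$. This gives the stated cost.
\end{proof}

\section{An obstruction from cycles with a common divisor}
\label{sec:obstruction}

When (a) fails, the procedure above stalls. We now show that no other continuous procedure succeeds. We find a torus of parameters that avoids the exceptional set, and on which a canonical form would force the clock and shift matrices to commute.

\begin{proof}[Proof that (c) implies (a)]
Suppose that a prime $p$ divides every bond dimension on some cycle, and that $c$ is a univocal continuous canonical form on $\{f\neq0\}$. After multiplying $f$ by a nonzero polynomial, we may assume $\{f\neq0\}\subset\cW_0$. By Lemma~\ref{lem:bundle}, the equation $A=h(A)c(A)$ defines a continuous map $h:\{f\neq0\}\to H$. Since $c$ is univocal,
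\begin{equation}
h(gA)=g\,h(A)\qquad\text{whenever }f(A)f(gA)\neq0.
\label{eq:equivariance}
\end{equation}

Orient the cycle consistently. Let $\zeta=e^{2\pi i/p}$, and let $X,Y$ be the $p\times p$ clock and shift matrices, so that $X^p=Y^p=I$ and $XY=\zeta YX$. Define $x,y\in G$ to be $X\otimes I$ and $Y\otimes I$ on the edges of the cycle, and the identity elsewhere. Their commutator is the scalar $\zeta$ along the cycle, so it lies in $Z$. Thus $x$ and $y$ act on $\cP$ by commuting linear maps of order dividing $p$.

Take $A$ with $f(A)\neq0$. Write $A=\sum_{j,k=0}^{p-1}A^{jk}$, where $xA^{jk}=\zeta^jA^{jk}$ and $yA^{jk}=\zeta^kA^{jk}$. The family $A(s,t)=\sum_{j,k}s^jt^kA^{jk}$ satisfies
\begin{equation}
A(1,1)=A,\qquad A(\zeta s,t)=xA(s,t),\qquad A(s,\zeta t)=yA(s,t).
\label{eq:family}
\end{equation}
The entire function $f(A(s,t))$ is not identically zero. Write it as $s^mf_1(s,t)$ with $f_1(0,\cdot)\not\equiv0$. Choose $\rho>0$ such that $f_1(0,t)$ has no zero on $|t|=\rho$. By compactness, for small $\varepsilon>0$ the function $f(A(s,t))$ has no zero on the torus $|s|=\varepsilon$, $|t|=\rho$.

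Fix an edge $e$ of the cycle. Since $Z$ consists of scalars, there is a projection $H\to\PGL(U_e)$. Apply it to
\[
h\Big(A\big(\varepsilon e^{2\pi ia/p},\rho e^{2\pi ib/p}\big)\Big),\qquad(a,b)\in\mathbb R^2 .
\]
The plane is simply connected and $\SL(U_e)\to\PGL(U_e)$ is a finite covering. The resulting map therefore lifts to a continuous map $\theta:\mathbb R^2\to\SL(U_e)$.

Let $\bar x,\bar y\in\SL(U_e)$ be scalar multiples of $x_e,y_e$. By \eqref{eq:equivariance} and \eqref{eq:family},
\[
\theta(a+1,b)=\omega\,\bar x\,\theta(a,b),\qquad\theta(a,b+1)=\omega'\,\bar y\,\theta(a,b).
\]
Here $\omega,\omega'$ are $D_e$-th roots of unity, and they are constant by continuity. Computing $\theta(1,1)$ from $\theta(0,0)$ in both orders gives $\bar x\bar y=\bar y\bar x$. This contradicts $\bar x\bar y=\zeta\bar y\bar x$.
\end{proof}

\section{Privacy from a finite residual freedom}
\label{sec:multi}

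If a single representative cannot be selected regularly, one can select several and publish one at random. A \emph{$k$-valued canonical form} consists of a nonempty Zariski-open set $\cB\subset\cB_0$ and a Zariski-closed set $S\subset\pi^{-1}(\cB)$ that meets each fibre in exactly $k$ points. This is the natural notion for procedures that use arithmetic and roots of polynomials, such as eigendecompositions.

After shrinking $\cB$, the map $S\to\cB$ is an unramified covering. The $k$ representatives are then locally holomorphic functions of the black box. The distribution of a uniformly chosen representative depends only on the black box, and its entropy is $\log_2k$ bits. For $k=1$ we recover a rational map $\alpha$ as in Theorem~\ref{thm:one}. Let $k_{\min}$ denote the least possible $k$.

\begin{theorem}
\label{thm:two}
Consider an identifiable architecture.
\begin{enumerate}
\item[(i)] It has a $k$-valued canonical form for some $k$ dividing $\kappa$.
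\item[(ii)] For every $k$-valued canonical form and every prime $p$,
\begin{equation}
\nu_p(k)\geq\sum_{i\geq1}\big(1-p^{-i}\big)\beta_{p^i}.
\label{eq:lower}
\end{equation}
\end{enumerate}
In particular $\kappa$ divides $k^2$ for every such form, and $\sqrt\kappa\leq k_{\min}\leq\kappa$.
\end{theorem}

The last sentence follows from (i), (ii) and \eqref{eq:kappa}, because $1-p^{-i}\geq1/2$.

\subsection{Existence}

We use the following facts about the Brauer group $\Br(K)=H^2(K,\mathbb G_m)$ of a field of characteristic zero~\cite[Chapter~4]{gs}. A $\PGL_D$-torsor defines a class whose index divides $D$. The index of the $p$-primary component of a class is the $p$-part of its index. A class vanishes over some extension whose degree is its index. Extending the field replaces the index by one of its divisors.

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Let $K$ be the function field of $\cB_0$. By Lemma~\ref{lem:bundle}, the generic fibre $\mathcal T$ of $\pi$ is an $H$-torsor over $K$. For a field extension $K'/K$, the central extension $1\to Z\to G\to H\to1$ gives an exact sequence of pointed sets
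\[
H^1(K',G)\longrightarrow H^1(K',H)\overset{\partial}{\longrightarrow}H^2(K',Z).
\]
The first term is trivial by Hilbert's Theorem~90. Hence $\mathcal T$ has a $K'$-point as soon as $\partial\mathcal T$ vanishes over $K'$.

Let $b_e\in\Br(K)$ be the image of $\partial\mathcal T$ under the character $z_e$ of $Z$. By functoriality it is the class of the $\PGL(U_e)$-torsor induced by $\mathcal T$, so its index divides $D_e$. For any spanning tree $T$, the characters $z_e$ with $e\notin T$ identify $H^2(K',Z)$ with $\Br(K')^{E\setminus T}$.

For each prime $p$ and each $e\notin T_p$ in turn, extend the field so as to kill the $p$-primary component of $b_e$. This takes degree dividing $p^{\nu_p(D_e)}$. The final field $K'$ kills every primary component of $\partial\mathcal T$, and $[K':K]$ divides $\kappa$ by \eqref{eq:kappa}. So $\mathcal T$ has a closed point of some degree $k\mid\kappa$. Its closure in $\cW_0$, restricted to a small enough open set $\cB$, is a $k$-valued canonical form.
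\end{proof}

This also completes the proof of Theorem~\ref{thm:one}.

\subsection{Lower bound on the number of values}

Fix a prime $p$, and write $T=T_p$, $a_e=\nu_p(D_e)$ and $q_e=p^{a_e}$. Consider
\[
\mathcal X=\prod_{e\in E}\mathbb P^{q_e-1},\qquad H^*(\mathcal X;\ZZ)=\ZZ[\xi_e:e\in E]/(\xi_e^{q_e}:e\in E).
\]
For a cohomology class $\eta$, let $\deg\eta$ be its coefficient of $\prod_e\xi_e^{q_e-1}$. Let $\mathcal R$ be the subring generated by
\begin{equation}
\ell_t=\xi_t+\sum_{e\notin T}\sigma_{te}\xi_e\quad(t\in T),\qquad\binom{q_e}{i}\xi_e^i\quad(e\in E,\ 1\leq i<q_e).
\label{eq:generators}
\end{equation}
The first lemma adapts Grothendieck's argument on the torsion index~\cite{totaro} to express $k$ as an intersection number. The second estimates such numbers. Together they prove Theorem~\ref{thm:two}(ii).

\begin{lemma}
If there is a $k$-valued canonical form, then $k=\deg\eta$ for some $\eta\in\mathcal R$.
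\end{lemma}

\begin{proof}
The degrees of elements of $\mathcal R$ form a subgroup of $\ZZ$. Shrinking $\cB$ and treating components separately, we may therefore assume that $S$ is irreducible.

Write $U_e=\CC^{q_e}\otimes\CC^{D_e/q_e}$. The subgroup $\prod_e\GL_{q_e}\otimes I$ of $G$ contains $Z$. Let $H'\subset H$ be its quotient by $Z$, which acts transitively on $\mathcal X$. Fix nonzero vectors $u_e\in U_e$ and nonzero linear forms $\mu_e$ on $\CC^{D_e/q_e}$. The rational map
\[
\varphi:H\dashrightarrow\mathcal X,\qquad\varphi(h)=\big([(I\otimes\mu_e)h_eu_e]\big)_{e}
\]
commutes with the left action of $H'$.

Let $\mathcal Y\subset\cP\times\mathcal X$ be the closure of the image of $H\times S$ under $(h,A)\mapsto(hA,\varphi(h))$. It is irreducible and $H'$-invariant. By Lemma~\ref{lem:bundle}, the map $(h,A)\mapsto hA$ from $H\times S$ to $\pi^{-1}(\cB)$ is exactly $k$-to-one. Thus $\mathcal Y\to\cP$ is dominant and generically finite, of a degree $k'$ dividing $k$. Intersecting with a general fibre shows that the class $[\mathcal Y]\in H^*(\cP\times\mathcal X;\ZZ)=H^*(\mathcal X;\ZZ)$ has degree $k'$. It remains to prove $[\mathcal Y]\in\mathcal R$.

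We use standard properties of equivariant cohomology with integer coefficients~\cite{af}. Since $\mathcal Y$ is invariant, its class lifts to
\[
H^*_{H'}(\cP\times\mathcal X)=H^*_{H'}(\mathcal X)=H^*(BQ).
\]
The first equality holds because $\cP$ is a linear representation. In the second, $Q\subset H'$ is the stabilizer of a point of $\mathcal X$ and $BQ$ is its classifying space. The map $H^*(BQ)\to H^*(\mathcal X)$ sends the Chern classes of a representation of $Q$ to those of the associated bundle on $\mathcal X=H'/Q$.

The group $Q$ consists of tuples of block triangular matrices with diagonal blocks $(\lambda_e,g_e)\in\CC^*\times\GL_{q_e-1}$, modulo $Z$. It is homotopy equivalent to its block diagonal quotient. In the coordinates $(\lambda_e,\lambda_e^{-1}g_e)$, this quotient is
\[
\big((\CC^*)^E/Z\big)\times\prod_e\GL_{q_e-1}.
\]
Hence $H^*(BQ)$ is generated by the Chern classes of the characters of the first factor, which is a torus, and of the standard representations of the other factors.

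The left-hand sides of \eqref{eq:flow} form a basis of those characters, and they give the classes $\pm\ell_t$. The standard representations give the tangent bundles of the spaces $\mathbb P^{q_e-1}$, whose Chern classes are $\binom{q_e}{i}\xi_e^i$. So the image of $H^*(BQ)$ is $\mathcal R$.
\end{proof}

\begin{lemma}
Every $\eta\in\mathcal R$ satisfies $\nu_p(\deg\eta)\geq\sum_{i\geq1}(1-p^{-i})\beta_{p^i}$.
\end{lemma}

\begin{proof}
Let $s(m)$ be the sum of the digits of $m$ in base $p$. It is subadditive, and Legendre's formula says that $(p-1)\nu_p(m!)=m-s(m)$.

It suffices to treat a product of the generators \eqref{eq:generators} with $\deg\eta\neq0$. Write it as
\[
\eta=\prod_{t\in T}\ell_t^{m_t}\ \prod_{e\in E}w_e\,\xi_e^{i_e},
\]
where $w_e$ is a product of binomial coefficients $\binom{q_e}{i}$ whose lower indices add up to $i_e\leq q_e-1$. For $0<i<q_e$,
\[
(p-1)\,\nu_p\binom{q_e}{i}=s(i)+s(q_e-i)-1\geq s(i).
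\]
By subadditivity, $(p-1)\nu_p(w_e)\geq s(i_e)$.

Put $j_e=q_e-1-i_e$, so that $s(i_e)+s(j_e)=(p-1)a_e$. Then $\deg\eta=N\prod_ew_e$, where $N\neq0$ is the coefficient of $\prod_e\xi_e^{j_e}$ in the polynomial $\prod_t\ell_t^{m_t}$. In particular $\sum_tm_t=\sum_ej_e$.

Introduce variables $y_t$ and write $\sum_ty_t\ell_t=\sum_e\xi_e\ell'_e(y)$, where the $\ell'_e$ are linear forms with integer coefficients. Exponentiate both sides and compare the coefficients of $\prod_ty_t^{m_t}\prod_e\xi_e^{j_e}$. This gives
\[
\frac{N}{\prod_tm_t!}=\frac{N'}{\prod_ej_e!},
\]
where $N'\in\ZZ$ is a coefficient of $\prod_e\ell'_e(y)^{j_e}$. By Legendre's formula, $(p-1)\nu_p(N)\geq\sum_es(j_e)-\sum_ts(m_t)$. Adding the bounds for the $w_e$,
\begin{equation}
(p-1)\,\nu_p(\deg\eta)\geq(p-1)\sum_{e\in E}a_e-\sum_{t\in T}s(m_t).
\label{eq:digits}
\end{equation}

We bound the last sum with two inequalities. First, for $q=p^a$ and $m\geq0$,
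\begin{equation}
s(m)\leq(p-1)a+\frac mq-\Big(1-\frac1q\Big).
\label{eq:digitbound}
\end{equation}
Indeed, write $m=qu+r$ with $0\leq r<q$, so that $s(m)\leq u+s(r)$. The right-hand side of \eqref{eq:digitbound} equals $(p-1)a+u-1+(r+1)/q$. If $r=q-1$ then $s(r)=(p-1)a$, and otherwise $s(r)\leq(p-1)a-1$. The inequality holds in both cases.

Second, give $\xi_e$ the weight $1/q_e$. By \eqref{eq:maxtree}, every variable in $\ell_t$ has weight at least $1/q_t$. Since $\prod_e\xi_e^{j_e}$ occurs in $\prod_t\ell_t^{m_t}$,
\begin{equation}
\sum_{t\in T}\frac{m_t}{q_t}\leq\sum_{e\in E}\frac{j_e}{q_e}\leq\sum_{e\in E}\Big(1-\frac1{q_e}\Big).
\label{eq:weights}
\end{equation}

Summing \eqref{eq:digitbound} over $t\in T$ and using \eqref{eq:weights} gives
\[
\sum_{t\in T}s(m_t)\leq(p-1)\sum_{t\in T}a_t+\sum_{e\notin T}\Big(1-\frac1{q_e}\Big).
\]
Substituting into \eqref{eq:digits},
\[
\nu_p(\deg\eta)\geq\sum_{e\notin T}\Big(a_e-\frac{1-p^{-a_e}}{p-1}\Big)=\sum_{e\notin T}\sum_{i=1}^{a_e}\big(1-p^{-i}\big).
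\]
Exactly $\beta_{p^i}$ edges outside $T$ have $a_e\geq i$, which finishes the proof.
\end{proof}

\section{Consequences for rings and lattices}
\label{sec:examples}

All architectures in this section are assumed identifiable, for instance by Proposition~\ref{prop:examples}.

The customary choice of one bond dimension $D\geq2$ for all edges rules out a univocal, global, continuous form on every graph with a loop. Small changes made before training restore it. On a ring, it suffices to raise one bond dimension to $D+1$. On an open grid, one can use $D$ horizontally and $D+1$ vertically, since every cycle has edges of both kinds. The edges of any planar graph or periodic square lattice split into three forests~\cite{nw}. Giving these the pairwise coprime dimensions $D$, $D+1$ and $D+2$, with $D$ odd, satisfies condition (a).

When the dimensions are left unchanged, Theorem~\ref{thm:two} gives the following.

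\begin{corollary}
\label{cor}
\begin{enumerate}
\item If $\beta_p<p$ for every prime $p$, then $k_{\min}=\kappa$. In particular, a ring has $k_{\min}=\gcd_eD_e$.
\item If all bond dimensions equal $D\geq2$, then
\[
\max\Big\{\sqrt D,\ D\prod_{p\mid D}p^{-1/(p-1)}\Big\}^{\beta}\leq k_{\min}\leq D^{\beta}.
\]
Thus $\log k_{\min}=\beta\,(\log D-O(\log\log D))$ as $D\to\infty$, uniformly in the graph.
\item An open rectangular grid with all bond dimensions equal to $2$ has $k_{\min}=2^{\lceil\beta/2\rceil}$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. If $p\mid\kappa$, the right-hand side of \eqref{eq:lower} falls short of $\nu_p(\kappa)$ by $\sum_ip^{-i}\beta_{p^i}<\beta_p/(p-1)\leq1$. Since $\nu_p(k)$ is an integer, $\kappa$ divides $k$.

2. Here $\kappa=D^\beta$, and \eqref{eq:lower} gives $\nu_p(k)\geq\beta\,(\nu_p(D)-1/(p-1))$. It remains to bound $\sum_{p\mid D}(\log p)/(p-1)$. The primes $p\leq\log D$ contribute at most $\log\log D+O(1)$ by Mertens' estimate. The others contribute $O(1)$, because their logarithms add up to at most $\log D$.

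3. The lower bound is \eqref{eq:lower}. For the upper bound we refine the proof of Theorem~\ref{thm:two}(i). The group $Z$ is freely parametrized by circulations around the $\beta$ bounded faces. So $\partial\mathcal T$ amounts to one class $b_F\in\Br(K)$ for each such face, and we assign zero to the outer face. Across an edge $e$ these classes differ by $\pm b_e$, which has index at most two.

List the bounded faces row by row, reversing direction in each row, and kill their classes in consecutive pairs. When a pair $F,F'$ is reached, its members are adjacent, and each borders the outer face or a face already treated. Over the current field, $b_F$, $b_{F'}$ and $b_F-b_{F'}$ therefore have index at most two. By Albert's theorem~\cite{albert}, two quaternion algebras whose tensor product is not a division algebra have a common splitting field of degree at most two. Each pair thus costs degree at most two. So does a possible last unpaired face, which borders the outer face. The total degree is at most $2^{\lceil\beta/2\rceil}$.
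\end{proof}

Rings attain the upper bound $\kappa$ of Theorem~\ref{thm:two}. Grids as in part~3 with an even number of bounded faces attain the lower bound $\sqrt\kappa$.

\section{Discussion}
\label{sec:discussion}

The reduction from white boxes to black boxes of Ref.~\cite{source} extends, with the same regularity, to tensor networks with loops. Among identifiable architectures it does so exactly when the bond dimensions along each cycle have no common divisor. This condition can be imposed when the architecture is chosen. Without it, an algebraic canonical form must keep a finite ambiguity, whose entropy is between $\frac12\log_2\kappa$ and $\log_2\kappa$ bits at best.

The negative results concern regularity, and do not show that information must leak. Choosing the lexicographically first of the $k$ representatives gives a univocal global form for every identifiable architecture. Theorem~\ref{thm:one} says that any such choice is discontinuous when $\kappa>1$. As in Ref.~\cite{source}, we work with complex parameters. The form \eqref{eq:form} preserves real ones. Over the reals the obstruction still excludes rational formulas, since these extend to complex parameters, but it does not exclude piecewise definitions.

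Our cost estimate counts exact arithmetic operations and evaluations of environments. The latter are cheap for rings, but can be expensive on lattices, as is evaluating the model itself. We have not studied the numerical conditioning of \eqref{eq:form}. Two further questions remain open: the exact value of $k_{\min}$ beyond the cases in Corollary~\ref{cor}, and the situation for overparametrized networks with loops, where equal models need not be related by a gauge transformation.

\appendix

\section{Identifiability of the standard architectures}
\label{app}

We prove Proposition~\ref{prop:examples}. A set of vertices, or region, is \emph{injective} for $A$ if contracting its tensors gives an injective map from its boundary bonds to its physical legs. This is a Zariski-open condition.

Suppose that a region and its complement are both injective for $A$. The rank of $\pi(A)$ across the cut is then the product of the bond dimensions on the cut. Both regions are therefore injective for every $A'\in\cP$ with $\pi(A')=\pi(A)$.

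\paragraph{Trees.} For generic $A$, each $A_v$ is injective as a map from any one bond to its remaining legs. By induction from the leaves, the two branches on either side of each edge $e$ are injective. This shows that the environments of $e$ span.

If $\pi(A')=\pi(A)$, the branches of $A$ and of $A'$ give two full-rank factorizations of one matrix, so they differ by a unique $g_e$. After applying all the $g_e$, all branches agree. Since $\pi(A)$ is the image of $A_v$ under the injective maps of the branches attached to $v$, the tensors agree as well.

\paragraph{Graphs with loops.} We use the following results of Moln\'ar et al.~\cite[Lemma~4 and Theorems~2 and~4]{molnar}. Unions of injective regions are injective. Two networks with the same contraction are related by a gauge transformation, unique up to a scalar on each edge, if there are regions injective for both networks as follows:
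\begin{enumerate}
\item[(I)] for each edge $e$, a partition of $V$ into three injective regions, of which the first two are joined by $e$ alone;
\item[(II)] for each vertex $v$, two injective regions that differ only in $v$ and have injective complements.
\end{enumerate}
All these regions have injective complements, so it suffices to check (I) and (II) for a generic $A$. A scalar gauge transformation that fixes nonzero tensors lies in $Z$, and identifiability follows.

Condition (I) also implies that environments span. If a matrix $M$ is trace-orthogonal to all environments of $e$, inserting it on $e$ gives the zero tensor. Applying left inverses of the three regions gives $M=0$.

In case 2 of the proposition every region is generically injective. Conditions (I) and (II) hold if there are at least three vertices, and a graph with two vertices is covered by case 1.

\paragraph{Rings.} Consider an arc of at least $2\ell$ sites. Its left boundary index takes at most $2D\leq2^\ell$ values. Choose the first tensor to write the last binary digit of this index on its physical leg and pass on the quotient by two, which takes at most $D$ values. Continue for $\ell$ sites, do the same from the right, and let the remaining sites carry the value zero.

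Distinct boundary values give distinct physical basis vectors. So the arc is injective for this choice of tensors, and hence generically. With at least $6\ell$ sites, such arcs provide (I) and (II).

\paragraph{Periodic square lattices.} Put $L=4\ell$. In an $L\times L$ square, run the preceding construction independently along every row and column. If $d_v\geq4$, each site has one physical bit for its row and one for its column. If $d_v\geq2$ and $D_e=D$, colour the square as a checkerboard. Give the bits of black sites to rows and those of white sites to columns. An index passes unchanged through a site whose bit it does not own. In both cases the square is injective. Thus every union of $L\times L$ squares is generically injective.

For the edge from $(0,0)$ to $(1,0)$, take the squares $[1-L,0]\times[0,L-1]$ and $[1,L]\times[1-L,0]$. They are joined by that edge alone. Since both sides of the lattice are at least $3L$, the remaining sites form a union of $L\times L$ squares. Translating and rotating gives (I).

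For (II), take an $(L+1)\times(L+1)$ square with corner $v$, with and without that corner. These two regions and their complements are again unions of $L\times L$ squares. \qed

\begin{thebibliography}{99}

\bibitem{source}
A.~Pozas-Kerstjens, S.~Hern\'andez-Santana, J.~R. Pareja Monturiol, M.~Castrill\'on L\'opez, G.~Scarpa, C.~E. Gonz\'alez-Guill\'en, and D.~P\'erez-Garc\'ia. ``Privacy-preserving machine learning with tensor networks''. Quantum \textbf{8}, 1425 (2024). arXiv:2202.12319.

\bibitem{cross}
I.~Oseledets and E.~Tyrtyshnikov. ``TT-cross approximation for multidimensional arrays''. Linear Algebra Appl. \textbf{432}, 70--88 (2010).

\bibitem{tensorization}
J.~R. Pareja Monturiol, A.~Pozas-Kerstjens, and D.~P\'erez-Garc\'ia. ``Tensorization of neural networks for improved privacy and interpretability'' (2025). arXiv:2501.06300.

\bibitem{clinical}
J.~R. Pareja Monturiol, J.~Sinnott, R.~G. Melko, and M.~Kohandel. ``Private and interpretable clinical prediction with quantum-inspired tensor train models'' (2026). arXiv:2602.06110.

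\bibitem{ht}
J.~Ballani, L.~Grasedyck, and M.~Kluge. ``Black box approximation of tensors in hierarchical Tucker format''. Linear Algebra Appl. \textbf{438}, 639--657 (2013).

\bibitem{molnar}
A.~Moln\'ar, J.~Garre-Rubio, D.~P\'erez-Garc\'ia, N.~Schuch, and J.~I. Cirac. ``Normal projected entangled pair states generating the same state''. New J. Phys. \textbf{20}, 113017 (2018). Statements are numbered as in arXiv:1804.04964.

\bibitem{evenbly}
G.~Evenbly. ``Gauge fixing, canonical forms and optimal truncations in tensor networks with closed loops'' (2018). arXiv:1801.05390.

\bibitem{dimension}
A.~Bernardi, C.~De Lazzari, and F.~Gesmundo. ``Dimension of tensor network varieties'' (2021). arXiv:2101.03148.

\bibitem{ringgeometry}
B.~Gao, R.~Peng, and Y.-x. Yuan. ``Quotient geometry of tensor ring decomposition'' (2026). arXiv:2601.21874.

\bibitem{paez}
P.~P\'aez Velasco. ``Tensor network manifolds and Riemannian fundamental theorem for tensor networks'' (2026). arXiv:2606.14613.

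\bibitem{minimal}
A.~Acuaviva, V.~Makam, H.~Nieuwboer, D.~P\'erez-Garc\'ia, F.~Sittner, M.~Walter, and F.~Witteveen. ``The minimal canonical form of a tensor network''. Proc. FOCS (2023). arXiv:2209.14358.

\bibitem{king}
A.~D. King. ``Moduli of representations of finite dimensional algebras''. Quart. J. Math. \textbf{45}, 515--530 (1994).

\bibitem{rs}
M.~Reineke and S.~Schr\"oer. ``Brauer groups for quiver moduli'' (2014). arXiv:1410.0466.

\bibitem{schofield}
A.~Schofield. ``Birational classification of moduli spaces of representations of quivers''. Indag. Math. \textbf{12}, 407--432 (2001).

\bibitem{hazewinkel}
M.~Hazewinkel. ``Moduli and canonical forms for linear dynamical systems II: The topological case''. Math. Systems Theory \textbf{10}, 363--385 (1977).

\bibitem{thooft}
G.~'t~Hooft. ``A property of electric and magnetic flux in non-Abelian gauge theories''. Nucl. Phys. B \textbf{153}, 141--160 (1979).

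\bibitem{ry}
Z.~Reichstein and B.~Youssin. ``Splitting fields of $G$-varieties''. Pacific J. Math. \textbf{200}, 207--249 (2001).

\bibitem{cr}
S.~Cernele and Z.~Reichstein, with an appendix by A.~Nguyen. ``Essential dimension and error-correcting codes'' (2014). arXiv:1406.2953.

\bibitem{totaro}
B.~Totaro. ``The torsion index of the spin groups''. Duke Math. J. \textbf{129}, 249--290 (2005).

\bibitem{karpenko}
N.~A. Karpenko. ``Three theorems on common splitting fields of central simple algebras''. Israel J. Math. \textbf{111}, 125--141 (1999).

\bibitem{krashen}
D.~Krashen. ``Corestrictions of algebras and splitting fields'' (2007). arXiv:0704.3443.

\bibitem{geometry}
J.~Haegeman, M.~Mari\"en, T.~J. Osborne, and F.~Verstraete. ``Geometry of matrix product states: Metric, parallel transport, and curvature''. J. Math. Phys. \textbf{55}, 021902 (2014).

\bibitem{gs}
P.~Gille and T.~Szamuely. ``Central simple algebras and Galois cohomology''. Cambridge University Press (2006).

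\bibitem{af}
D.~Anderson and W.~Fulton. ``Equivariant cohomology in algebraic geometry''. Cambridge University Press (2023).

\bibitem{nw}
C.~St.~J.~A. Nash-Williams. ``Decomposition of finite graphs into forests''. J. London Math. Soc. \textbf{39}, 12 (1964).

\bibitem{albert}
A.~A. Albert. ``Tensor products of quaternion algebras''. Proc. Amer. Math. Soc. \textbf{35}, 65--66 (1972).

\end{thebibliography}

\end{document}
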